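# Beyond Strict Complementarity: Sharp Rates for Alternating Linear Minimizations over Polytopes and Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating linear minimizations (`ALM`) approximates a closest pair of two compact convex sets in $\mathbb R^d$ with one linear minimization per set and iteration. Its known accelerated rates require two strongly convex sets, or else strict complementarity and an optimum at a vertex. We remove these restrictions for oracles that return extreme points.

Suppose that each set is a polytope or strongly convex, and use the step-size $\ell/(t+\ell)$ with $\ell>2$. Then the primal gap is $\mathcal O(t^{-2})$, with instance-dependent constants and one exception: if a strongly convex set and a polytope meet in a single point, the rate is $\mathcal O(t^{-4/3})$. The exception is real. For a disc touching a segment, every rule that gives both sets the same step-size has gap $\Omega(t^{-4/3})$, and so does Frank-Wolfe with any step-sizes. We also determine the optimal exponents, over all step-size rules, for Minkowski sums of polytopes and uniformly convex sets.

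Finally, we show that alternation can break the $t^{-4/3}$ barrier. If the contact is nondegenerate, one fixed open-loop rule with different step-sizes for the two sets achieves $\mathcal O(t^{-2}\log^4t)$.

## 1 Introduction

We consider two nonempty compact convex sets $\mathcal P,\mathcal Q\subseteq\mathbb R^d$ and the problem

$$\min_{(x,y)\in\mathcal P\times\mathcal Q}\ \tfrac12\|x-y\|^2, \tag{OPT}$$

whose value is zero exactly when the sets intersect. The classical approach projects onto the two sets in turn (von Neumann, 1949). A projection can cost far more than a call to a linear minimization oracle (`LMO`). Braun et al. (2023) therefore replaced each projection by one step of the Frank-Wolfe algorithm (`FW`; Frank and Wolfe, 1956). The resulting method, `ALM`, reduces the primal gap at the rate $\mathcal O(1/t)$; see also Beck et al. (2015).

For `FW` on a single set, faster rates are known under several geometric conditions. For strongly convex objectives, strongly convex sets give $\mathcal O(t^{-2})$ (Garber and Hazan, 2015). Sets that are $q$-uniformly convex give $\mathcal O(t^{-q/(q-1)})$ (Kerdreux et al., 2021), and Pokutta (2026a) localizes this condition. On polytopes, open-loop step-sizes give $\mathcal O(t^{-2})$ under strict complementarity (Bach, 2021; Wirth et al., 2023a,b).

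Strict complementarity can be avoided through the perceptron cycling theorem (Block and Levin, 1970). Gelfand et al. (2010) did so for herding. Harks (2026a,b) obtained distance $\mathcal O(1/t)$ for `FW` on polytopes in much greater generality, and showed that no prescribed vanishing, nonsummable schedule guarantees $o(1/t)$. These results treat curved sets and polytopes separately, whereas (OPT) naturally combines them.

The acceleration of `ALM` itself was studied by Kim (2023). For two strongly convex sets, that work proves the rates $\mathcal O(t^{-\ell+\epsilon})$ in the disjoint case and $\mathcal O(t^{-\ell+\epsilon}+t^{-2})$ in general. Its results for polytopes require a unique optimal pair, an optimum at a vertex, and strict complementarity. All of its bounds also assume that, along the run, the second oracle call captures a fixed fraction $\nu$ of the true dual gap. Non-unique optimal pairs and intersecting polytopes are left open.

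Other algorithms can be faster on some of these classes. `FW` variants with away steps converge linearly on products of polytopes (Iommazzo et al., 2025). Accelerated `LMO` methods reach $\mathcal O(t^{-4})$ on strongly convex sets (Grimmer and Liu, 2026; Pokutta, 2026b). Our subject is the unmodified `ALM` iteration, in which only the step-sizes may be chosen.

### 1.1 Contributions

1. **Rates without uniqueness or strict complementarity.** We accelerate `ALM` on every pair of sets that are Minkowski sums of a polytope and a $q$-uniformly convex set (Theorem 4.4). This covers all pairs of polytopes and all mixed pairs. For two strongly convex sets we remove the loss $\epsilon$ (Theorems 4.1 and 4.2). No result needs the hypothesis on $\nu$.

2. **Lower bounds for arbitrary step-sizes.** The exponents of Theorem 4.4 cannot be improved by any step-size rule, even one that knows the instance (Theorem 5.2). The bounds hold on fixed instances in dimension at most three, at every iteration and from every non-optimal start.

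3. **A separation between `ALM` and `FW`.** When a strongly convex set touches a polytope nondegenerately, decoupled open-loop step-sizes give $\mathcal O(t^{-2}\log^4t)$ (Theorem 6.3). On one such instance, `ALM` with equal step-sizes and `FW` with any step-sizes have gap $\Omega(t^{-4/3})$.

The upper bound for two polytopes is a two-block counterpart of the cycling results above. To our knowledge, the rates for mixed pairs and Minkowski sums, their lower bounds, and the separation are new.

**Table 1:** Primal gap of `ALM` with step-size $\ell/(t+\ell)$, $\ell>2$, except in the last row. "Rounded" refers to Definition 2.2. The last column gives the rules for which Theorem 5.2 provides a matching lower bound.

| Reference | Regions | $\mathcal P\cap\mathcal Q$ | Rate | Optimal among |
|---|---|---|---|---|
| Theorem 4.1 | both strongly convex | nonempty | $\mathcal O(t^{-2})$ | – |
| Theorem 4.2 | both strongly convex | empty | $\mathcal O(t^{-\ell})$ | – |
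| Theorem 4.4 | both polytopes | any | $\mathcal O(t^{-2})$ | all rules |
| Theorem 4.4 | both $q$-rounded | nonempty | $\mathcal O(t^{-2q/(2q-1)})$ | all rules |
| Theorem 4.4 | both $q$-rounded | empty | $\mathcal O(t^{-q/(q-1)})$ | all rules |
| Corollary 4.6 | strongly convex, polytope | empty | $\mathcal O(t^{-2})$ | equal step-sizes |
| Corollary 4.6 | strongly convex, polytope | several points | $\mathcal O(t^{-2})$ | – |
| Corollary 4.6 | strongly convex, polytope | one point | $\mathcal O(t^{-4/3})$ | equal step-sizes |
| Theorem 6.3, decoupled rule | strongly convex, polytope | one point, nondegenerate | $\mathcal O(t^{-2}\log^4t)$ | all rules, up to logarithms |

### 1.2 Outline

Section 2 fixes the classes of sets. Section 3 recalls `ALM` and constructs a convex potential. Sections 4 and 5 contain the upper and lower bounds, and Section 6 analyzes decoupled step-sizes.

## 2 Preliminaries

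We write $\|\cdot\|$ for the Euclidean norm and $\Pi_L$ for the orthogonal projection onto a subspace $L$. The number $D>0$ is an upper bound on the sum of the diameters of $\mathcal P$ and $\mathcal Q$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ may depend on the instance and on $\ell$.

**Definition 2.1 (Uniformly convex set)** *Let $\alpha>0$ and $q\ge2$. A compact convex set $\mathcal S$ is $(\alpha,q)$-uniformly convex if, for all $x,y\in\mathcal S$ and $\gamma\in[0,1]$, it contains the ball of radius $\gamma(1-\gamma)\alpha\|x-y\|^q$ around $\gamma x+(1-\gamma)y$. For $q=2$ we call it $\alpha$-strongly convex.*

Singletons satisfy this definition. So do $\ell_q$-balls, for a suitable $\alpha$ (Hanner, 1956).

**Definition 2.2 (Rounded polytope)** *A set is a $q$-rounded polytope if it equals $\mathcal C+\mathcal S$ for a polytope $\mathcal C$ and a set $\mathcal S$ that is $(\alpha,q)$-uniformly convex for some $\alpha>0$.*

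Either summand may be a point, so polytopes and uniformly convex sets are special cases. We use curvature through the standard scaling inequality (cf. Kerdreux et al., 2021, Lemma 2.1).

**Lemma 2.3** *Let $\mathcal S$ be $(\alpha,q)$-uniformly convex and let $u$ minimize $\langle g,\cdot\rangle$ over $\mathcal S$. Then $\langle g,x-u\rangle\ge\alpha\|g\|\|x-u\|^q$ for all $x\in\mathcal S$.*

**Proof** For $g\ne0$, compare $u$ with the feasible point $u+\gamma(x-u)-\gamma(1-\gamma)\alpha\|x-u\|^qg/\|g\|$. Divide by $\gamma$ and let $\gamma\to0$. ∎

## 3 Alternating linear minimizations

**Algorithm 1:** `ALM` (Braun et al., 2023)

**Input:** $x_0\in\mathcal P$, $y_0\in\mathcal Q$, step-sizes $\eta_{t,\mathcal P},\eta_{t,\mathcal Q}\in[0,1]$. For $t=0,1,\dots$:

1. $u_t\in\arg\min_{u\in\mathcal P}\langle x_t-y_t,u\rangle$
2. $x_{t+1}\leftarrow x_t+\eta_{t,\mathcal P}(u_t-x_t)$
3. $v_t\in\arg\max_{v\in\mathcal Q}\langle x_{t+1}-y_t,v\rangle$
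4. $y_{t+1}\leftarrow y_t+\eta_{t,\mathcal Q}(v_t-y_t)$

Throughout, both oracles return extreme points, and ties are broken arbitrarily. The two query directions are $z_t:=x_t-y_t$ and $z_t':=x_{t+1}-y_t$. We put $m_t:=\min\{\|z_t\|,\|z'_t\|\}$.

Fix any optimal pair $(x^*,y^*)$, and let $z^*:=x^*-y^*$ and $e_t:=z_t-z^*$. Optimality gives

$$\langle z^*,x-x^*\rangle\ge0\quad(x\in\mathcal P),\qquad\langle z^*,y^*-y\rangle\ge0\quad(y\in\mathcal Q).\tag{1}$$

The primal gap is

$$h_t:=\tfrac12\|z_t\|^2-\tfrac12\|z^*\|^2=H_t+\tfrac12\|e_t\|^2,\qquad H_t:=\langle z^*,e_t\rangle\ge0.$$

### 3.1 The rescaled error

The *standard rule* is $\eta_{t,\mathcal P}=\eta_{t,\mathcal Q}=\eta_t=\ell/(t+\ell)$ for a real number $\ell\ge2$. With $a_t:=u_t-x^*$ and $b_t:=y^*-v_t$, it gives

$$e_{t+1}=(1-\eta_t)e_t+\eta_t(a_t+b_t),\qquad\|g-z_{t+1}\|\le\eta_tD\quad\text{for }g\in\{z_t,z'_t\}.\tag{2}$$

For $t\ge1$, the rescaled error $w_t:=e_t/\eta_{t-1}$ satisfies $\|w_1\|\le D$ and

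$$w_{t+1}=\beta_tw_t+a_t+b_t,\qquad\beta_t:=\frac{t}{t+\ell-1},\qquad\frac{\eta_t}2\le1-\beta_t\le\eta_t.\tag{3}$$

We also use $\prod_{i=1}^t(1-\eta_i)=\Theta(t^{-\ell})$ and

$$\beta_t\le\rho_t:=(1-\eta_t)\frac{\eta_{t-1}^2}{\eta_t^2}=1-\frac{(\ell-2)t+(\ell-1)^2}{(t+\ell-1)^2}\le1-\Big(1-\frac2\ell\Big)\eta_t.\tag{4}$$

### 3.2 A convex potential

A step towards a vertex can increase $\|w_t\|^2$ by a constant. The next lemma modifies $\|w\|^2$ by a bounded amount so that such steps never increase it.

Its use of the subspaces spanned by a finite set comes from the cycling literature. Convex invariant regions for greedy updates are due to Adler et al. (2005) and Czerwiński et al. (2026); see also Harks (2026a). We need a functional version whose subgradient stays within bounded distance of $2w$, because this allows curved sets to be added.

**Lemma 3.1** *Let $V\subseteq\mathbb R^d$ be finite and let $\theta\ge0$. There exist $M\ge0$ and a convex function $\Phi$ with $\|w\|^2\le\Phi(w)\le\|w\|^2+M^2$ such that, for every $w$, some vector $\hat w$ satisfies:*

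1. *$\|w-\hat w\|\le M$;*
2. *$\Phi(w)-\Phi(w')\le2\langle\hat w,w-w'\rangle$ for all $w'$;*
3. *$\langle\hat w,c\rangle\le0$ for all $c\in V$ with $\langle w,c\rangle\le\theta$.*

**Proof** Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $V$, including $\{0\}$. Choose $\delta,G>0$ such that $\|c\|\le G$ for $c\in V$, and $\operatorname{dist}(c,L)\ge\delta$ whenever $L\in\mathcal L$ and $c\in V\setminus L$. Define

$$M_0:=0,\qquad M_{k+1}:=M_k+1+\frac{\theta+GM_k}\delta,\qquad M:=M_d,$$

$$\Phi(w):=\max_{L\in\mathcal L}\big\{\operatorname{dist}(w,L)^2+M_{\dim L}^2\big\}.$$

This function is convex and has the stated bounds. Let $L$ attain the maximum at $w$, let $k=\dim L$, and put $\hat w:=w-\Pi_Lw$. Comparison with the subspace $\{0\}$ gives $\|\Pi_Lw\|\le M_k$, which proves (1.). The active quadratic has gradient $2\hat w$, which proves (2.).

For (3.), the case $c\in L$ gives $\langle\hat w,c\rangle=0$. If $c\notin L$, comparison with $L+\operatorname{span}(c)$ gives

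$$\frac{\langle\hat w,c\rangle^2}{\operatorname{dist}(c,L)^2}\ge M_{k+1}^2-M_k^2\ge(M_{k+1}-M_k)^2.$$

Hence $|\langle\hat w,c\rangle|>\theta+GM_k$. On the other hand, $\langle\hat w,c\rangle=\langle w,c\rangle-\langle\Pi_Lw,c\rangle\le\theta+GM_k$. So $\langle\hat w,c\rangle$ is negative. ∎

## 4 Accelerated convergence rates for ALM with open-loop step-sizes

We first treat strongly convex sets, where the error caused by alternation can be absorbed directly. We then prove the general theorem and specialize it to mixed pairs.

### 4.1 $\mathcal P$ and $\mathcal Q$ are strongly convex

**Theorem 4.1** *Let $\mathcal P$ and $\mathcal Q$ be intersecting $\alpha$-strongly convex sets. Then, for Algorithm 1 with the standard rule and all $t\ge1$,*

$$h_t\le\tfrac12\eta_{t-1}^2\,(D+3/\alpha)^2.$$

**Proof** We use induction, and the case $t=1$ is clear. If $\alpha m_t<3\eta_t$, then (2) gives $\|z_{t+1}\|\le\eta_t(D+3/\alpha)$, as required.

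Suppose that $\alpha m_t\ge3\eta_t$. Put $A=\|u_t-x_t\|$, $B=\|v_t-y_t\|$ and $G=\langle z_t,x_t-u_t\rangle+\langle z'_t,v_t-y_t\rangle$. Expanding the two updates gives

$$h_{t+1}=h_t-\eta_tG+\tfrac12\eta_t^2(A^2+B^2).$$

Lemma 2.3 at $x_t$ and $y_t$ yields $G\ge3\eta_t(A^2+B^2)$. The optimality of $u_t$ and Lemma 2.3 at $y^*=x^*$ yield

$$\begin{aligned}G&\ge\langle z_t,x_t-x^*\rangle+\langle z'_t,y^*-y_t\rangle+3\eta_t\|b_t\|^2\\&\ge2h_t-\eta_tA(B+\|b_t\|)+3\eta_t\|b_t\|^2\\&\ge2h_t-\eta_t(A^2+B^2)\ \ge\ 2h_t-G/3.\end{aligned}$$

The second line uses $\|z'_t-z_t\|=\eta_tA$ and $\|y^*-y_t\|\le B+\|b_t\|$. Thus $G\ge\frac32h_t$, and $h_{t+1}\le h_t-\frac56\eta_tG\le(1-\eta_t)h_t$. Since $\rho_t\le1$ by (4), the induction is complete. ∎

In the disjoint case, the next argument also covers polytopes that are strictly complementary at a vertex.

**Theorem 4.2** *Let $\mathcal P\cap\mathcal Q=\emptyset$. Suppose that each set is either strongly convex, or a polytope for which equality in (1) holds at only one point. Then, for Algorithm 1 with the standard rule, $h_t=\mathcal O(t^{-\ell})$. If $h_1>0$, then $h_t=\Theta(t^{-\ell})$.*

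**Proof** There is $\mu>0$ such that $\langle z^*,x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $\mathcal P$ and $\langle z^*,y^*-y\rangle\ge\mu\|y-y^*\|^2$ on $\mathcal Q$. For a strongly convex set this is Lemma 2.3. For a polytope it follows by writing each point as a convex combination of vertices.

In particular, $\|x_t-x^*\|^2\le h_t/\mu$. Let $A=\|u_t-x_t\|\le\|a_t\|+\|x_t-x^*\|$. Since $\langle z_t,a_t\rangle\le0$ and $\langle z'_t,b_t\rangle\le0$, we have

$$\mu\|a_t\|^2\le\|e_t\|\|a_t\|,\qquad\mu\|b_t\|^2\le(\|e_t\|+A)\|b_t\|.$$

Therefore $\|e_t\|$, $\|a_t\|$, $A$ and $\|b_t\|$ are all at most a constant times $\sqrt{h_t}$. Moreover, $\langle z_t,b_t\rangle\le\eta_tA\|b_t\|$ and $\langle z_t,e_t\rangle\ge h_t$. For a constant $K$, it follows that

$$h_{t+1}=h_t+\eta_t\langle z_t,a_t+b_t-e_t\rangle+\tfrac12\eta_t^2\|a_t+b_t-e_t\|^2\le(1-\eta_t+K\eta_t^2)h_t.$$

As $\sum_t\eta_t^2<\infty$, this gives $h_t=\mathcal O(t^{-\ell})$.

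Conversely, (1) and (2) give $H_{t+1}\ge(1-\eta_t)H_t$. If $h_1>0$, the growth inequalities force $H_1>0$, and so $h_t\ge H_t=\Omega(t^{-\ell})$. ∎

**Remark 4.3 (Comparison with Kim, 2023)** The step-size $\ell/(\nu t+\ell)$ used there is the standard rule with parameter $\ell/\nu$. Theorem 4.2 therefore gives the rate $t^{-\ell/\nu}$, which explains the speed-up observed in Section 6 of that work.

Theorem 4.2 also shows that the finite termination asserted in its Theorem 5.14 fails unless $h_1=0$. For example, take $\mathcal P=\operatorname{conv}\{(0,1),(1,2)\}$, $\mathcal Q=\operatorname{conv}\{(0,0),(4,-1)\}$, $x_0=(0,1)$ and $y_0=(4,-1)$. Then $x_1\ne x^*$, so $h_1>0$. None of our proofs relies on results of that work.

### 4.2 $\mathcal P$ and $\mathcal Q$ are rounded polytopes

The following theorem makes no assumption on the number or the location of the optimal pairs.

**Theorem 4.4** *Let $q\ge2$ and let $\mathcal P,\mathcal Q\subseteq\mathbb R^d$ be $q$-rounded polytopes. Then Algorithm 1 with the standard rule satisfies the following.*

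1. *If both sets are polytopes, then $h_t=\mathcal O(t^{-2})$.*
2. *If $\mathcal P\cap\mathcal Q\ne\emptyset$, then $h_t=\mathcal O(t^{-2q/(2q-1)})$.*
3. *If $\mathcal P\cap\mathcal Q=\emptyset$, then $h_t=\mathcal O(t^{-q/(q-1)})$, with an additional factor $\log t$ when $q=\ell=2$.*

**Proof** Put $p=1/(q-1)\le1$. After translating the summands, we can write

$$\mathcal P-x^*=\mathcal C+\mathcal S,\qquad y^*-\mathcal Q=\mathcal C'+\mathcal S',$$

where $\mathcal C,\mathcal C'$ are polytopes, $\mathcal S,\mathcal S'$ are $(\alpha,q)$-uniformly convex, and all four sets contain $0$. Their elements have norm at most $D$, and by (1) they have nonnegative inner product with $z^*$.

Accordingly, write $a_t=c_t+s_t$ and $b_t=c'_t+s'_t$. The points $c_t,s_t$ minimize $\langle z_t,\cdot\rangle$ over their summands, and $c'_t,s'_t$ minimize $\langle z'_t,\cdot\rangle$ over theirs. Since $a_t$ and $b_t$ are extreme points, $c_t$ and $c'_t$ are vertices. We apply Lemma 3.1 with $V=\operatorname{vert}(\mathcal C)\cup\operatorname{vert}(\mathcal C')$ and $\theta=D^2$.

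*One-step bound.* Let $k$ be one of the four points $c_t,s_t,c'_t,s'_t$, and let $g$ be its query direction. By (2), $\|g-z^*-\eta_tw_{t+1}\|\le\eta_tD$. Hence

$$\langle w_{t+1},k\rangle+\frac{\langle z^*,k\rangle}{\eta_t}\le\frac{\langle g,k\rangle}{\eta_t}+D\|k\|.\tag{5}$$

If $k\in\{c_t,c'_t\}$, then $\langle g,k\rangle\le0\le\langle z^*,k\rangle$. Thus $\langle w_{t+1},k\rangle\le D^2$, and Lemma 3.1 gives $\langle\hat w_{t+1},k\rangle\le0$.

If $k\in\{s_t,s'_t\}$, then (5), Lemma 2.3 and Lemma 3.1 give

$$\langle\hat w_{t+1},k\rangle+\frac{\langle z^*,k\rangle}{\eta_t}\le(M+D)\|k\|-\frac{\alpha m_t}{\eta_t}\|k\|^q.$$

The right side is at most $(M+D)D$. It is positive only if $\|k\|\le\big((M+D)\eta_t/(\alpha m_t)\big)^p$. So it is at most a constant times $\Delta_t:=\min\{1,(\eta_t/m_t)^p\}$, where $\Delta_t=1$ if $m_t=0$.

Now apply the subgradient inequality of Lemma 3.1 to $w_{t+1}$ and $\beta_tw_t$. Using (3), convexity and $\Phi(0)\le M^2$, we obtain

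$$\Phi(w_{t+1})+\frac2{\eta_t}\langle z^*,s_t+s'_t\rangle\le\beta_t\Phi(w_t)+(1-\beta_t)M^2+K\Delta_t\tag{6}$$

for a constant $K$. For two polytopes we may take $K=0$. The sequence $\varphi_t:=\Phi(w_t)-M^2$ therefore satisfies

$$\varphi_{t+1}\le\beta_t\varphi_t+K\Delta_t,\qquad\varphi_t\le\|w_t\|^2\le\varphi_t+M^2,\qquad\varphi_1\le D^2.\tag{7}$$

*Identification of the exposed faces.* By (7), $\|w_t\|^2=\mathcal O(t)$, so both query directions converge to $z^*$. A vertex $c\in V$ with $\langle z^*,c\rangle>0$ is therefore selected only finitely often. Hence there is $T\ge1$ such that

$$H_{t+1}=(1-\eta_t)H_t+\eta_t\langle z^*,s_t+s'_t\rangle\qquad(t\ge T).\tag{8}$$

*Case 1.* Here $s_t=s'_t=0$ and $K=0$. By (7), $\|e_t\|^2\le\eta_{t-1}^2(D^2+M^2)$. By (8), $H_t=\mathcal O(t^{-\ell})$. Thus $h_t=\mathcal O(t^{-2})$.

*Case 2.* Here $z^*=0$, so $m_t/\eta_t\ge\|w_{t+1}\|-D$ by (2). Choose $B\ge4D^2$ with $B^{1+p/2}\ge4K$. We claim that

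$$\varphi_t\le B\eta_{t-1}^{-2/(2+p)}.$$

This holds for $t=1$. Assume it for $t$, put $Y=B\eta_t^{-2/(2+p)}\ge\varphi_t$, and suppose that $\varphi_{t+1}>Y$. Then $\|w_{t+1}\|>\sqrt Y\ge2D$, and so $\Delta_t\le2Y^{-p/2}$. Since $\eta_tY^{1+p/2}\ge4K$, inequalities (3) and (7) give

$$\varphi_{t+1}\le Y-\tfrac12\eta_tY+2KY^{-p/2}\le Y,$$

a contradiction. Therefore $h_t=\frac12\eta_{t-1}^2\|w_t\|^2=\mathcal O(t^{-2+2/(2+p)})$, and $2-\frac2{2+p}=\frac{2q}{2q-1}$.

*Case 3.* Both query directions lie in $\mathcal P-\mathcal Q$, so $m_t\ge\|z^*\|>0$. Put

$$\psi_t:=\Phi(w_t)+\frac{2H_t}{\eta_{t-1}^2}\ge\frac{2h_t}{\eta_{t-1}^2}.$$

Add $2/\eta_t^2$ times (8) to (6). The terms in $s_t+s'_t$ cancel. By (4), with $K'=M^2+K\|z^*\|^{-p}$,

$$\psi_{t+1}\le\big(1-(1-2/\ell)\eta_t\big)\psi_t+K'\eta_t^p\qquad(t\ge T).$$

If $\ell>2$, induction gives $\psi_t\le B\eta_{t-1}^{p-1}$ for any $B\ge\max\{\psi_T,K'/(1-2/\ell)\}$. If $\ell=2$, summation gives $\psi_t=\mathcal O(t^{1-p})$ for $p<1$ and $\psi_t=\mathcal O(\log t)$ for $p=1$. Since $1+p=q/(q-1)$, the claim follows. ∎

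The constant $M$ can be exponential in $d$. Some dependence on the dimension is unavoidable, because the simplex forces a gap of order $1/t$ for $t\le d/2$ (Jaggi, 2013).

### 4.3 $\mathcal P$ is strongly convex and $\mathcal Q$ is a polytope

Overlapping sets are handled by the interior argument for herding (Chen et al., 2010), adjusted for alternation.

**Lemma 4.5** *Let $\mathcal P,\mathcal Q$ be compact convex sets with $0$ in the relative interior of $\mathcal P-\mathcal Q$. Then, for Algorithm 1 with the standard rule, $h_t=\mathcal O(t^{-2})$.*

**Proof** There is $r>0$ such that $\min_{k\in\mathcal P-\mathcal Q}\langle z,k\rangle\le-r\|z\|$ for all $z\in\mathcal P-\mathcal Q$. Since $\|z'_t-z_t\|\le\eta_tD$, the point $v_t$ maximizes $\langle z_t,\cdot\rangle$ over $\mathcal Q$ up to an error $\eta_tD^2$. Thus $\langle z_t,u_t-v_t\rangle\le-r\|z_t\|+\eta_tD^2$.

For $W=\beta_tw_t=(1-\eta_t)z_t/\eta_t$, equation (3) now gives

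$$\|w_{t+1}\|^2\le\|W\|^2-2r\|W\|+3D^2.$$

We also have $\|w_{t+1}\|\le\|W\|+D$. By induction, $\|w_t\|\le D+3D^2/(2r)$. ∎

**Corollary 4.6** *Let one of $\mathcal P,\mathcal Q$ be strongly convex and the other a polytope. Then, for Algorithm 1 with the standard rule and $\ell>2$, we have $h_t=\mathcal O(t^{-4/3})$ if the sets meet in exactly one point, and $h_t=\mathcal O(t^{-2})$ otherwise.*

**Proof** For at most one common point, apply Theorem 4.4 with $q=2$. If there are two common points, their midpoint is interior to the strongly convex set, and Lemma 4.5 applies. ∎

## 5 Lower bounds for arbitrary step-sizes

Small steps remove old error slowly. Large steps towards an endpoint of a segment tilt the query direction, and the curved set turns this tilt into new error. We show that no step-size sequence escapes this trade-off.

**Example 5.1 (Ball and segment)** Let $q\in\{1\}\cup[2,\infty[$ and $\delta\in\{0,1\}$. Let $\mathcal S\subseteq\mathbb R^2$ be the unit $\ell_q$-ball centered at $(0,1+\delta)$, and let $\mathcal I=[-2,2]\times\{0\}$. We consider two settings.

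- **(A)** $\mathcal P=\mathcal S$ and $\mathcal Q=\mathcal I$, with arbitrary equal step-sizes $\eta_{t,\mathcal P}=\eta_{t,\mathcal Q}$.
- **(B)** $\mathcal P=\mathcal S+\mathcal I$ and $\mathcal Q=\{0\}$, or $\mathcal P=\{0\}$ and $\mathcal Q=-(\mathcal S+\mathcal I)$, with completely arbitrary step-sizes.

In both settings $z^*=(0,\delta)$. So the sets touch for $\delta=0$ and are disjoint for $\delta=1$.

**Theorem 5.2** *In both settings of Example 5.1, for every start with $h_0>0$, there is $c>0$ such that the following bounds hold for all admissible step-size sequences and all $t\ge0$.*

1. *If $q=1$ and $\delta=0$, then $h_t\ge c(t+1)^{-2}$.*
2. *If $q\ge2$ and $\delta=0$, then $h_t\ge c(t+1)^{-2q/(2q-1)}$.*
3. *If $q\ge2$ and $\delta=1$, then $h_t\ge c(t+1)^{-q/(q-1)}$.*

*The same bounds hold for `FW` with arbitrary step-sizes, applied to the sets of (A) over $\mathcal P\times\mathcal Q$ or over $\mathcal P-\mathcal Q$.*

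**Proof** In each of these settings, one iteration has the form

$$z^+=(1-\eta)z+\eta k,\qquad k=s\pm(2,0),\qquad s\in\arg\min_{\mathcal S}\langle z,\cdot\rangle,\qquad\eta\in[0,1].$$

Write $z=(\xi,\delta+\zeta)$ and $k=(\pi,\delta+\chi)$. Then $|\xi|\le3$, $0\le\zeta\le2$, $1\le|\pi|\le3$ and $\chi\ge0$. We may assume $\eta>0$.

For $q\ge2$, put $p=1/(q-1)$, $r=2+p\le3$ and $\tau=(|\xi|/\|z\|_r)^{1+p}$. The explicit minimizer over the $\ell_q$-ball gives

$$\chi=1-(1-\theta)^{1/q}\ge\frac\theta q\ge\frac\tau{2q},\qquad\text{where }\theta=\frac{|\xi|^{1+p}}{|\xi|^{1+p}+(\delta+\zeta)^{1+p}}.\tag{9}$$

In each case below we use a potential $\Psi$ and write $\Psi^+$ for its value at $z^+$. The recursions keep $\Psi$ positive, so $z\neq z^*$ throughout.

*Case 1.* Let $\Psi=\zeta+\frac13\|z\|_\infty$, which is convex and positively homogeneous. If $|\xi|>\zeta$, then $\chi=1$ and $(\pm\frac13,1)$ is a subgradient at $z$. Otherwise $(0,\frac43)$ is a subgradient. In both cases the subgradient has nonnegative inner product with $k$, so $\Psi^+\ge(1-\eta)\Psi$.

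Also $\eta\le|\xi^+|+(1-\eta)|\xi|\le6\Psi^+$. Hence

$$1=(1-\eta)+\eta\le\Psi^+(1/\Psi+6).$$

Thus $1/\Psi_t\le1/\Psi_0+6t$, and $h_t\ge\Psi_t^2/8$ finishes this case.

*Case 2.* Let $\Psi=\zeta+\varepsilon\|z\|_r$ with $\varepsilon=1/(12q)$. Write $\bar z=(1-\eta)z=(\bar\xi,\bar\zeta)$ and $\bar\Psi=(1-\eta)\Psi$. By (9),

$$\langle\nabla\Psi(z),k\rangle\ge\chi-3\varepsilon\tau\ge3\varepsilon\tau.$$

Convexity and homogeneity therefore give $\Psi^+\ge\bar\Psi+3\varepsilon\eta\tau$.

If $|\bar\xi|\ge\eta/3$, then $\|\bar z\|_r\le\Psi^+/\varepsilon$ implies $\tau\ge(\varepsilon\eta/(3\Psi^+))^{r-1}$.

If $|\bar\xi|<\eta/3$, then $|\xi^+|\ge2\eta/3$ and $\zeta^+\ge\bar\zeta$. So $\|z^+\|_r^r-\|\bar z\|_r^r\ge(\eta/3)^r$, and

$$\Psi^+-\bar\Psi\ge\varepsilon\big(\|z^+\|_r-\|\bar z\|_r\big)\ge\frac{\varepsilon(\eta/3)^r}{r\|z^+\|_r^{r-1}}\ge\frac{(\varepsilon\eta/3)^r}{r(\Psi^+)^{r-1}}.$$

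In both situations $\Psi^+-\bar\Psi\ge(c_0\eta)^r/(\Psi^+)^{r-1}$ with $c_0=\varepsilon/9$. Multiplying by $(\Psi^+)^{r-1}\ge\bar\Psi^{r-1}$ yields

$$(\Psi^+)^r\ge\bar\Psi^r+(c_0\eta)^r.$$

Let $r'=r/(r-1)=(2q-1)/q$. Hölder's inequality gives

$$1=\frac{\bar\Psi}{\Psi}+\frac{c_0\eta}{c_0}\le\Psi^+\big(\Psi^{-r'}+c_0^{-r'}\big)^{1/r'}.$$

Thus $\Psi_t^{-r'}\le\Psi_0^{-r'}+tc_0^{-r'}$. Again $h_t\ge\Psi_t^2/8$ finishes the case.

*Case 3.* Here $1\le\|z\|_r\le\sqrt{18}$, so (9) gives $\chi\ge|\xi|^{1+p}/(36q)$. Let $\Psi=\zeta+\varepsilon|\xi|^r$ with $18\varepsilon=1/(72q)$. Then $\Psi\le\zeta+\frac12\xi^2\le h$.

By convexity and $|\xi^+-\xi|\le6\eta$, we have $|\xi^+|^r\ge|\xi|^r-18\eta|\xi|^{1+p}$. Hence

$$\Psi^+\ge(1-\eta)\Psi+\frac{\eta|\xi|^{1+p}}{72q}.$$

If $|\xi|<\eta/3$, we instead use $|\xi^+|\ge2\eta/3$ to get $\Psi^+\ge(1-\eta)\Psi+\varepsilon(\eta/3)^r$. In either situation, for a constant $c_1>0$,

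$$\Psi^+\ge(1-\eta)\Psi+c_1\eta^{2+p}.$$

Let $L_t=\min\{c_1,\Psi_0\}(t+1)^{-1-p}$, and assume that $\Psi_t\ge L_t$. If $\eta\le1/(t+2)$, then $\Psi_{t+1}\ge(1-\eta)L_t\ge L_{t+1}$. Otherwise $\Psi_{t+1}\ge(1-\eta)L_t+\eta L_{t+1}\ge L_{t+1}$. Induction gives $h_t\ge L_t$. ∎

Setting (B) shows that no step-size rule improves an exponent of Theorem 4.4. This includes disjoint polytopes: embed Case 1 in $\mathbb R^3$ and shift $\mathcal P$ by $(0,0,1)$, which changes neither the oracle choices nor $h_t$. Setting (A) with $q=2$ shows that the exponent $4/3$ in Corollary 4.6 is optimal among equal step-sizes.

## 6 Accelerated convergence rates with decoupled step-sizes

Setting (A) leaves one freedom that `FW` does not have: the two sets may use different step-sizes. We use it to damp the oscillation in $\mathcal Q$ before each move in $\mathcal P$.

When the sets touch, the gradient at the optimum is zero, so the usual strict complementarity condition cannot single out a proper face. We use its geometric analogue.

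**Assumption 6.1 (Nondegenerate contact)** *The set $\mathcal P$ is $\alpha$-strongly convex and $\mathcal Q$ is a polytope. There are $x^*\in\mathcal P\cap\mathcal Q$ and a unit vector $n$ with*

$$\langle n,x-x^*\rangle\ge0\ge\langle n,y-x^*\rangle\qquad(x\in\mathcal P,\ y\in\mathcal Q),$$

*and $x^*$ lies in the relative interior of the face $\mathcal F=\{y\in\mathcal Q:\langle n,y-x^*\rangle=0\}$.*

The disc and the segment of setting (A), with $\delta=0$, satisfy this assumption.

We translate so that $x^*=0$. Let $L=\operatorname{span}(\mathcal F)$ and $\Pi=\Pi_L$. Choose $r\in\,]0,D]$ such that $\mathcal F$ contains the ball of radius $r$ around $0$ in $L$. Choose $\kappa>0$ such that $\langle n,v\rangle\le-\kappa$ for every vertex $v\notin\mathcal F$ of $\mathcal Q$.

The *decoupled rule* groups the iterations into rounds $k=0,1,\dots$. For round $k$, let

$$\gamma=\frac\ell{k+\ell},\qquad m=\lceil\ln(k+3)\rceil,\qquad N=m^2,$$

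where $\ell\ge2$. Let the weights $\lambda_0,\dots,\lambda_{N-1}$ be proportional to $(1-1/m)^j$ and sum to one. The round has $N$ iterations, and its iteration $j\in\{0,\dots,N-1\}$ uses

$$\eta_{\mathcal P}=\begin{cases}\gamma,&j=0,\\0,&j>0,\end{cases}\qquad\eta_{\mathcal Q}=\frac{\gamma\lambda_j}{1-\gamma+\gamma(\lambda_0+\dots+\lambda_j)}.\tag{10}$$

This rule depends on nothing but $\ell$. Geometrically decreasing steps for sharp problems go back to Shor and to Goffin (1977), and the next lemma adapts their argument.

**Lemma 6.2** *Let Assumption 6.1 hold, let $\|x\|\le r/4$ with $x\in\mathcal P$, and let $k$ be so large that $m-1\ge6D^2/r^2$. Let $\omega_{j+1}=\omega_j+\lambda_j(x-v_j)$, where $v_j$ is a vertex maximizing $\langle\omega_j,\cdot\rangle$ over $\mathcal Q$. With $\mu=\sum_{j:v_j\notin\mathcal F}\lambda_j$, it holds that*

$$\|\Pi\omega_N\|\le\max\{\|\Pi\omega_0\|-r/2,\ r\gamma\}+2D\mu.$$

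**Proof** See Appendix A. ∎

**Theorem 6.3** *Let Assumption 6.1 hold. Then Algorithm 1 with the decoupled rule satisfies*

$$h_t=\mathcal O(t^{-2}\log^4t).$$

*If $\mathcal F$ is a vertex, the standard rule satisfies $h_t=\mathcal O(t^{-2})$. The constants depend only on $\ell,\alpha,D,r,\kappa$, and not on $d$.*

**Proof** For the second claim we take $N=1$ and $\lambda_0=1$ in (10), which gives the standard rule. We treat both rules together.

*One round.* Let $t_k$ be the first iteration of round $k\ge1$, and redefine $w_k:=z_{t_k}/\eta_{k-1}$, where $\eta_k=\gamma$. Let $u=u_{t_k}$, and let $x$ be the iterate in $\mathcal P$ after its only move in this round. Let $y^{(j)}$ and $v_j$ be the iterates and oracle answers in $\mathcal Q$ during the round.

With $d_j=1-\gamma+\gamma\sum_{i<j}\lambda_i$, induction on (10) gives

$$d_jy^{(j)}=(1-\gamma)y^{(0)}+\gamma\sum_{i<j}\lambda_iv_i.\tag{11}$$

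Put $W=\beta_kw_k$, $W'=W+u$ and $\omega_j=d_j(x-y^{(j)})/\gamma$. Then $v_j$ maximizes $\langle\omega_j,\cdot\rangle$ over $\mathcal Q$, and

$$\omega_0=W'-x,\qquad\omega_{j+1}=\omega_j+\lambda_j(x-v_j),\qquad\omega_N=w_{k+1}=W'-\bar v,$$

where $\bar v=\sum_j\lambda_jv_j$. Each $W'-\omega_j$ is a convex combination of $x$ and the $v_i$, so it has norm at most $D$. Since $\langle\omega_j,v_j\rangle\ge r\|\Pi\omega_j\|$, we obtain

$$\langle W',v_j\rangle\ge r\|\Pi W'\|-2D^2,\qquad\|w_{k+1}\|^2\le\|W'\|^2-2r\|\Pi W'\|+5D^2.\tag{12}$$

Lemma 2.3 at $0\in\mathcal P$ gives

$$\|W'\|^2\le\|W\|^2+(1-2\alpha\|W\|)\|u\|^2.\tag{13}$$

Together these imply $\|w_{k+1}\|^2\le\|w_k\|^2+6D^2$, and so $\|z_{t_k}\|=\mathcal O(k^{-1/2})$. Lemma 2.3 also gives

$$\alpha\|x\|^2\le\langle n,x\rangle\le\langle n,z_{t_{k+1}}\rangle\le\|z_{t_{k+1}}\|.$$

Hence the hypotheses of Lemma 6.2 hold for the decoupled rule from some round on. We consider only such rounds. With $\mu=\sum_{j:v_j\notin\mathcal F}\lambda_j$, the lemma gives

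$$\|\Pi w_{k+1}\|\le\|\Pi W'\|+r\gamma+2D\mu.\tag{14}$$

If $\mathcal F$ is a vertex, then $\Pi=0$, and (14) holds for the standard rule as well.

*The steps in $\mathcal Q$.* We claim that, for a constant $K$,

$$\|w_{k+1}\|^2\le\|W'\|^2+K(\gamma+\mu).\tag{15}$$

If $\|\Pi W'\|\ge5D^2/(2r)$, this follows from (12).

Otherwise, squaring (14) bounds the increase of the squared component in $L$ by a constant times $\gamma+\mu$. For the other component, let $\Pi^\perp=I-\Pi$. We have $\Pi^\perp v_j=0$ if $v_j\in\mathcal F$. For the remaining $j$, (12) gives

$$\langle\Pi^\perp W',v_j\rangle\ge-2D^2-\frac{5D^3}{2r}.$$

Since $\|\Pi^\perp\bar v\|\le D\mu$, it follows that

$$\|\Pi^\perp w_{k+1}\|^2\le\|\Pi^\perp W'\|^2+\Big(5D^2+\frac{5D^3}r\Big)\mu.$$

Adding the two components proves (15).

*A shifted potential.* Vertices outside $\mathcal F$ move the error in the direction $n$:

$$\langle n,w_{k+1}\rangle\ge\langle n,W\rangle+\kappa\mu.$$

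Therefore the term $K\mu$ in (15) is cancelled if we use $\Psi(w):=\|w-\frac K{2\kappa}n\|^2$. If $\|W\|\ge1/(2\alpha)$, then (13), (15), convexity and $\gamma\le2(1-\beta_k)$ give

$$\Psi(w_{k+1})\le\Psi(W)+K\gamma\le\beta_k\Psi(w_k)+(1-\beta_k)\big(\Psi(0)+2K\big).$$

Otherwise $\|w_{k+1}\|\le1/(2\alpha)+D$. Hence $w_k$ is bounded, and $\|z_{t_k}\|=\mathcal O(1/k)$.

Finally, by (11), $z_t$ stays within $\gamma D$ of $z_{t_k}$ during round $k$. We have $t_k=k$ for the standard rule and $t_k=\Theta(k\log^2k)$ for the decoupled rule. Both claims follow. ∎

Theorems 5.2 and 6.3 give the announced separation on the disc touching the segment. Moreover, setting (B) with $q=1$, $\delta=0$ and $\mathcal P=\{0\}$ satisfies Assumption 6.1. So the rate of Theorem 6.3 is optimal over all step-size rules, up to the logarithmic factor.

## 7 Discussion

With the standard rule, `ALM` is accelerated on all pairs of polytopes and strongly convex sets, without uniqueness or strict complementarity. For $\ell>2$, the only configuration that can be slower than $t^{-2}$ is a strongly convex set touching a polytope. There, equal step-sizes are limited to $t^{-4/3}$, while decoupled step-sizes recover $t^{-2}$ up to logarithms at nondegenerate contacts.

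Three questions remain. We do not know whether decoupled step-sizes beat $t^{-4/3}$ at every degenerate contact. We do not know whether the logarithms in Theorem 6.3 are necessary. Finally, our lower bounds use a segment, so they do not decide which step-sizes are best for two strongly convex sets.

## Appendix A. Proof of Lemma 6.2

Put $b_j=\|\Pi\omega_j\|$ and $R=3D^2/r$. We always have $b_{j+1}\le b_j+D\lambda_j$.

Suppose that $v_j\in\mathcal F$. Then $\langle\Pi\omega_j,v_j\rangle=\langle\omega_j,v_j\rangle\ge rb_j$. Using $\|x\|\le r/4$, we get

$$b_{j+1}^2\le b_j^2-\tfrac32r\lambda_jb_j+D^2\lambda_j^2.$$

If $b_j\ge2D^2\lambda_j/r$, this gives $b_{j+1}^2\le b_j^2-r\lambda_jb_j$, and hence $b_{j+1}\le b_j-r\lambda_j/2$. Otherwise $b_{j+1}\le R\lambda_j$.

For every $j$ we therefore have

$$b_{j+1}\le\max\{b_j-r\lambda_j/2,\ R\lambda_j\}+2D\lambda_j\mathbf 1[v_j\notin\mathcal F].$$

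Unrolling this recursion yields

$$b_N\le\max\Big\{b_0-\frac r2,\ \max_{j<N}\Big(R\lambda_j-\frac r2\sum_{i>j}\lambda_i\Big)\Big\}+2D\mu.$$

Let $\vartheta=1-1/m$. Then $\vartheta^N\le e^{-m}\le1/(k+3)$, and so

$$\sum_{i>j}\lambda_i=(m-1)\lambda_j-\frac{\vartheta^N}{1-\vartheta^N}\ge(m-1)\lambda_j-\gamma.$$

Since $\frac r2(m-1)\ge R$, the inner maximum is at most $r\gamma/2$. This proves the lemma. ∎
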